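\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rbar}{\overline{\mathbb{R}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wmax}{w_{\max}}
\newcommand{\mset}{\mathcal{M}_{\epsilon}}
\newcommand{\Xt}{X^{\mathrm{test}}}
\newcommand{\Yt}{Y^{\mathrm{test}}}
\newcommand{\newpar}[1]{\medskip\noindent\textbf{#1.}~}

\title{Few-shot Conformal Prediction with\\ Non-exchangeable Auxiliary Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

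\begin{document}
\maketitle

\begin{abstract}
Meta conformal prediction calibrates a few-shot predictor on $l$ auxiliary
tasks. Its guarantee assumes that the tasks are exchangeable and that their
score distributions are known. We show that independent tasks need neither
assumption. The same rule, run on empirical distributions of arbitrary sizes,
has coverage at least $1-\epsilon$ whenever each task's marginal score
distribution matches the target's. Otherwise it loses at most an average of
one-sided Kolmogorov distances. We also find the calibration constant for tasks
with unequal weights $w_i$. It is $\kappa=\int_0^\infty\prod_i(1-w_is)_+\,ds$.
This constant is valid for both independent and exchangeable tasks, and no
larger one is. The resulting finite-sample correction has order
$\sum_iw_i^2$, where existing weighted conformal methods pay $\max_iw_i$.
\end{abstract}

\section{Introduction}

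A few-shot task has too few labels to calibrate its own prediction sets.
\citet{fisch2021} proposed to calibrate on other tasks instead. Each of $l$
calibration tasks supplies a curve $G_i(\lambda)$, the coverage it would have
if its predicted score quantile were raised by $\lambda$. Their method, meta
conformal prediction (meta CP), uses the first $\lambda$ at which
$\frac1{l+1}\sum_iG_i(\lambda)$ reaches $1-\epsilon$. Their main theorem says
that the resulting set $\mset$ satisfies
\begin{equation}
\label{eq:valid}
\PP\big(\Yt\in\mset(\Xt)\big)\ge1-\epsilon
\end{equation}
on a new task, provided that the tasks are exchangeable and the curves are
known. Later work allows empirical curves, as long as the curves remain
exchangeable \citep{lee2023,angelopoulos2024}.

That symmetry is easily lost. Auxiliary tasks may come from different sources.
Even tasks from a single source yield non-exchangeable curves if one is
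allotted ten labels and another a thousand. Each curve may still be an unbiased
estimate of the target's coverage. But the threshold is a nonlinear function of
the curves and tends to land where they are too high, so unbiasedness does not
by itself prove Eq.~\eqref{eq:valid}. General bounds for non-exchangeable data
do not help here. They charge the total variation distance between the laws of
whole tasks, which equals one as soon as the sample sizes differ.

We prove that for independent tasks unbiasedness is nevertheless enough, with
no change to the rule and no error term. The curves may have entirely different
laws, and only their means enter the guarantee. Since tasks of different size
or relevance call for different weights, we work with general weights
throughout. This also improves the known result for exchangeable tasks.

The paper makes three contributions:
\begin{itemize}
\item A coverage theorem for meta CP (Theorem~\ref{thm:main}) that contains the
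original one and extends it to independent, non-identically distributed tasks
under a first-moment condition.
\item The best level-independent calibration constant for every weight vector
(Propositions~\ref{prop:const} and~\ref{prop:sharp}). The prediction sets are
never larger than those of non-exchangeable conformal risk control with the
same weights, and can be informative when those are trivial.
\item An upper bound on coverage, which for equal weights reduces the known
slack from $2/(l+1)$ to $1/(l+1)$.
\end{itemize}

\section{Related Work}
\label{sec:related}

\newpar{Calibration over tasks and groups}
\citet{dunn2023} proved asymptotic validity for pooled empirical distribution
functions. Hierarchical conformal prediction \citep[HCP;][]{lee2023} and
conformal risk control \citep[CRC;][]{angelopoulos2024} give finite-sample
validity for the pooled rule with the factor $1/(l+1)$. Both need exchangeable
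curves, so the sample sizes must be exchangeable too, including one for the
target. Generalized HCP \citep{mallick2026} restores this symmetry by removing
a random group from calibration and assigning its size to the target. It can
also calibrate on observations from the target group. \citet{bai2026} improve
CRC in its own setting by recovering unused risk budget. \citet{park2022} and
\citet{duchi2025} study guarantees that hold for most tasks, which is a
different goal from Eq.~\eqref{eq:valid}.

\newpar{Conformal prediction without exchangeability}
The closest results are those of \citet{barber2023} for single scores and
\citet{farinhas2024} for monotone losses. Normalize the weights to sum to one,
and let $\wmax$ be the largest. In their least conservative form, these methods
calibrate at level $(1-\epsilon)(1+\wmax)$. For independent data, their loss of
coverage is at most
\begin{equation}
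\label{eq:tv}
\sum_{i=1}^l\frac{2w_i}{1+\wmax}\,
d_{\mathrm{TV}}(\text{law of unit }i,\ \text{law of the test unit}).
\end{equation}
In our setting a unit is an entire task. We lower the level and the bound
together. \citet{bhattacharyya2024} treat independent scores from several
groups when the target is their mixture, and lose at most the largest weight of
an observation. We borrow their swapping argument for
Proposition~\ref{prop:finite}. Correcting a known shift by likelihood ratios
goes back to \citet{tibshirani2019}.

\newpar{Inequalities under first-moment constraints}
Our question is related in spirit to the tail problem of \citet{feige2006} and
to Gaffke's test, proved valid by \citet{vlassis2026}. Both concern independent
nonnegative variables with bounded means. We instead bound the expected passage
time of a sum of monotone processes, and we do not use those results. The
quantile coupling in our proof is standard. To our knowledge,
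Lemma~\ref{lem:cube} and its use for calibration are new.

\section{Background}

We first recall meta CP. Calibration tasks have indices $1,\ldots,l$ and the
target has index $0$. Distribution functions are extended to
$\Rbar=[-\infty,\infty]$ by the values $0$ and $1$, and
$\inf\emptyset=\infty$. Appendix~\ref{app:proofs} contains the proofs.

\subsection{Meta nonconformity scores}

A nonconformity measure $\widehat{\mathcal S}$ and a quantile predictor
$\widehat{\mathcal P}$ are learned on separate tasks. We treat them as fixed
and real-valued. Task $i$ has a support set $Z_{i,1:k}$ and a predicted
quantile $\widehat Q_i=\widehat{\mathcal P}(Z_{i,1:k})$. The \emph{residual} of
a further example $z$ from that task is
$\widehat{\mathcal S}(z,Z_{i,1:k})-\widehat Q_i$. We write $R$ for the residual
of the target's test example $(\Xt,\Yt)$.

A calibration task with $m_i$ further examples has residuals $R_{i,j}$ and
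\emph{calibration curve}
\[
G_i(\lambda)=\frac1{m_i}\sum_{j=1}^{m_i}\one\{R_{i,j}\le\lambda\}.
\]
If the task's score distribution function $F_i$ is known, we write $m_i=\infty$
and $G_i(\lambda)=F_i(\widehat Q_i+\lambda)$. In either case $G_i$ is a random
distribution function.

\subsection{Meta conformal prediction}

A correction $\Lambda$ computed from the curves defines the prediction set
\begin{equation}
\label{eq:set}
\mset(x)=\big\{y\in\mathcal Y:
\widehat{\mathcal S}((x,y),Z_{0,1:k})\le\widehat Q_0+\Lambda\big\}.
\end{equation}
This set covers $\Yt$ exactly when $R\le\Lambda$.

\begin{theorem}[Meta CP; \citealp{fisch2021}, Theorem 4.3]
\label{thm:old}
Suppose that the $l+1$ tasks are exchangeable and all $m_i=\infty$. With
$\Lambda=\inf\{\lambda:\frac1{l+1}\sum_{i=1}^lG_i(\lambda)\ge1-\epsilon\}$,
the set in Eq.~\eqref{eq:set} satisfies Eq.~\eqref{eq:valid}.
\end{theorem}

\section{Weighted Meta Conformal Prediction}

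Fix weights $w_1,\ldots,w_l>0$ that sum to one. They may depend on the design,
for example on prescribed sample sizes or on the age of a task, but not on the
residuals. The procedure has three steps:
\begin{enumerate}
\item Compute the constant
$\kappa=\int_0^{1/\wmax}\prod_{j=1}^l(1-w_js)\,ds$.
\item Set $\Lambda=\Lambda_{(1-\epsilon)/\kappa}$, where
\begin{equation}
\label{eq:threshold}
\Lambda_\rho=\inf\Big\{\lambda\in\Rbar:\sum_{i=1}^lw_iG_i(\lambda)\ge\rho\Big\}.
\end{equation}
\item Output the set in Eq.~\eqref{eq:set}.
\end{enumerate}
For equal weights $\kappa=l/(l+1)$, and this is the rule of
Theorem~\ref{thm:old}. We state our assumptions in \S\ref{sec:task}, explain
$\kappa$ in \S\ref{sec:const}, give the main theorem in \S\ref{sec:main}, and
extend it in \S\ref{sec:ext}.

\subsection{Task formulation}
\label{sec:task}

From now on, $G_1,\ldots,G_l$ are arbitrary random distribution functions and
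$R$ is a real random variable. We consider two models.

\begin{definition}[Exchangeable tasks]
Model (E) holds if there is a random distribution function $G_0$ such that
$G_0,\ldots,G_l$ are exchangeable and
$\PP(R\le\lambda\mid G_0,\ldots,G_l)=G_0(\lambda)$.
\end{definition}

This includes the setting of Theorem~\ref{thm:old}, with
$G_0(\lambda)=F_0(\widehat Q_0+\lambda)$. It also includes that of HCP, with
$G_0$ the empirical distribution function of the test group.

\begin{definition}[Independent tasks]
Model (I) holds if $G_1,\ldots,G_l$ and $R$ are independent. In this case let
$H_i(\lambda)=\EE\,G_i(\lambda)$ and $H_0(\lambda)=\PP(R\le\lambda)$, and set
\[
d_i^+=\sup_\lambda\big(H_i(\lambda)-H_0(\lambda)\big),\qquad
d_i^-=\sup_\lambda\big(H_0(\lambda)-H_i(\lambda)\big).
\]
\end{definition}

In model (I), each task may have its own source, number of shots and sample
size. Its examples may be dependent in any way. The function $H_i$ describes a
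single residual, averaged over the draw of the task and its support set. We
have $d_i^+=0$ whenever that residual is stochastically at least as large as
$R$.

\subsection{The calibration constant}
\label{sec:const}

Let $U=(U_1,\ldots,U_l)$ be uniform on $(0,1)^l$, and define
\[
\tau(U)=\min_j\frac{U_j}{w_j},\qquad
I(U)=\operatorname*{arg\,min}_j\frac{U_j}{w_j},\qquad
\pi_i=\PP\big(I(U)=i\big).
\]
Since $\PP(\tau>s)=\prod_j(1-w_js)_+$, we have $\kappa=\EE\,\tau$. The $\pi_i$
sum to one, and equal $1/l$ for equal weights. Both task models reduce to the
following inequality. Here $(v,u_{-i})$ is the vector $u$ with its $i$th
coordinate replaced by $v$.

\begin{lemma}[Averaging on the cube]
\label{lem:cube}
Let $C$ and $x_1,\ldots,x_l$ be bounded measurable functions on $(0,1)^l$ with
$x_i\ge0$, and let $\rho,d_1,\ldots,d_l\in\RR$. Suppose that for almost every
$u$,
\[
\sum_{i=1}^lw_ix_i(u)\ge\rho
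\qquad\text{and}\qquad
C(u)+d_i\ge\int_{u_i}^1x_i(v,u_{-i})\,dv\quad\text{for all }i.
\]
Then $\EE\,C(U)\ge\kappa\rho-\sum_i\pi_id_i$.
\end{lemma}

In our applications, $C$ is the target's coverage and $x_i$ is the height of
curve $i$ at a threshold. At each $u$ the hypothesis offers $l$ lower bounds on
$C(u)$, and the proof uses the one with index $I(u)$. After integration, this
choice gives $x_i$ the weight $w_i\tau$, so only the sum $\sum_iw_ix_i$
matters.

The next result compares our constants with those of \S\ref{sec:related}.

\begin{proposition}[Size of the constants]
\label{prop:const}
Let $\|w\|^2=\sum_iw_i^2$. Then:
\begin{enumerate}
\item[(a)] $\kappa\ge1/(1+\wmax)$, with equality only for equal weights;
\item[(b)] $\frac13\|w\|^2\le1-\kappa\le\min\{e,(1-\wmax)^{-2}\}\,\|w\|^2$;
\item[(c)] $\kappa w_i\le\pi_i\le\kappa w_i+ew_i^2$ and
$\pi_i\le2w_i/(1+\wmax)$.
\end{enumerate}
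\end{proposition}

\subsection{Calibrating weighted meta conformal prediction}
\label{sec:main}

Put $\Delta^\pm=0$ in model (E), and $\Delta^\pm=\sum_i\pi_id_i^\pm$ in
model (I).

\begin{lemma}[Weighted meta calibration]
\label{lem:cal}
In either model, $\PP(R\le\Lambda_\rho)\ge\kappa\rho-\Delta^+$ for every
$\rho\in(0,1]$.
\end{lemma}

The proof rearranges the curves so that their realizations do not cross. In
model (I), the law of $\Lambda_\rho$ depends only on the laws of the
$G_i(\lambda)$ at each fixed $\lambda$. We may therefore replace each curve by
its pointwise quantiles. In model (E), we smooth the curves and sort them
pointwise. In both cases the tasks are then described by one uniform variable
each, and Lemma~\ref{lem:cube} applies.

\begin{theorem}[Weighted meta CP]
\label{thm:main}
Assume model (E) or model (I). For any weights and any $\epsilon\in(0,1)$, the
set in Eq.~\eqref{eq:set} with $\Lambda=\Lambda_{(1-\epsilon)/\kappa}$
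satisfies
\[
\PP\big(\Yt\in\mset(\Xt)\big)\ \ge\ 1-\epsilon-\Delta^+.
\]
If $\PP(R=\Lambda)=0$, then also
\[
\PP\big(\Yt\in\mset(\Xt)\big)\ \le\ 1-\epsilon+(1-\kappa)+\Delta^-.
\]
\end{theorem}

Theorem~\ref{thm:old} is the lower bound in model (E) with equal weights and
known curves. The condition $\PP(R=\Lambda)=0$ holds in model (I) when $H_0$ is
continuous. It also holds for empirical curves when $R$ almost surely differs
from every calibration residual.

\citet{fisch2021} remark that their guarantee should hold in expectation for
empirical distribution functions, since these are unbiased, and they allow
$m_i$ to vary by task. For tasks sampled from a task distribution,
Theorem~\ref{thm:main} supplies a proof.

\begin{corollary}[Arbitrary sample sizes]
\label{cor:sizes}
Suppose that the tasks, together with their sequences of examples, are i.i.d.\
or belong to an infinite exchangeable sequence. Suppose also that examples are
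exchangeable within each task, given the other tasks. Then
Eq.~\eqref{eq:valid} holds for all fixed
$m_1,\ldots,m_l\in\{1,2,\ldots,\infty\}$ and all weights. If
$\PP(R=\Lambda)=0$, the coverage is at most $1-\epsilon+(1-\kappa)$.
\end{corollary}

\begin{remark}[A fixed target]
If the target is independent of the calibration tasks, model (I) can be applied
conditionally on the target task and its support set. The guarantee is then
task-conditional, with $H_0$ the target's own residual distribution. Held-out
i.i.d.\ examples from the target can be added as one-point curves, each with
$d_i^\pm=0$.
\end{remark}

\subsection{Extensions}
\label{sec:ext}

The argument for model (I) applies to monotone losses with different ranges.

\begin{corollary}[Risk control for independent losses]
\label{cor:risk}
Let $\ell_i:\Rbar\to[0,B_i]$ be independent, nonincreasing, right-continuous
random functions with $\ell_i(\infty)=0$. Let $\mathcal R$ be a measurable
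function with $0\le\mathcal R(\lambda)\le\EE\,\ell_i(\lambda)$ for all $i$ and
$\lambda$. For $\alpha>0$, put
\[
\hat\lambda=\inf\Big\{\lambda:\ \kappa\sum_iw_i\ell_i(\lambda)
+\sum_i(\pi_i-\kappa w_i)B_i\le\alpha\Big\}.
\]
Then $\EE\,\mathcal R(\hat\lambda)\le\alpha$.
\end{corollary}

For equal weights the criterion is
$\frac1{l+1}\big(\sum_i\ell_i(\lambda)+\bar B\big)\le\alpha$, where $\bar B$ is
the \emph{average} of the $B_i$. Thus CRC remains valid for independent losses
that share only their mean. The corollary also removes known task shifts.
Suppose that the target's task distribution has a known density $r_i\le B_i$
with respect to that of task $T_i$. Then $\ell_i=r_i(T_i)(1-G_i)$ has mean
$1-H_0$, and $\alpha=\epsilon$ gives Eq.~\eqref{eq:valid}.

One natural case lies outside both models: the tasks are only finitely
exchangeable, and their sample sizes are fixed and unequal. We do not know
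whether Eq.~\eqref{eq:valid} holds exactly in this case. We can show that any
deficit is small.

\begin{proposition}[Finite exchangeability with unequal sizes]
\label{prop:finite}
Suppose that the residual distributions of the $l+1$ tasks are exchangeable.
Given these, let all residuals be independent draws from their task's
distribution. With equal weights and fixed sizes $m_i\ge m$,
\[
\PP\big(\Yt\in\mset(\Xt)\big)\ge1-\epsilon
-\min\Big\{\frac\epsilon l,\ \frac1{(l+1)\sqrt m}\Big\}.
\]
\end{proposition}

\section{Sharpness and Comparisons}

\begin{proposition}[Sharpness]
\label{prop:sharp}
Fix the weights. The following hold in model (I).
\begin{enumerate}
\item[(a)] Let $0<\rho\le\min_iw_i$, or let the weights be equal and
$0<\rho\le1$. There are tasks with all $d_i^+=0$ and
$\PP(R\le\Lambda_\rho)=\kappa\rho$. For small $\delta_i\ge0$, there are tasks
with $d_i^+=\delta_i$ and
$\PP(R\le\Lambda_\rho)=\kappa\rho-\sum_i\pi_i\delta_i+o(\max_i\delta_i)$.
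\item[(b)] If all $m_i=1$ and all residuals are i.i.d.\ uniform, there is a
$\rho\in(\frac12,1)$ with $\PP(R\le\Lambda_\rho)\le\rho-\frac13\|w\|^2$.
\item[(c)] Let the weights be equal, and let $(l+1)(1-\epsilon)$ be an integer
smaller than $l$. There are tasks with $\frac1l\sum_iH_i=H_0$ for which
Eq.~\eqref{eq:valid} fails.
\end{enumerate}
\end{proposition}

\newpar{Optimality}
By (a), no constant larger than $\kappa$ makes Theorem~\ref{thm:main} true for
all $\epsilon$, and no coefficient $\pi_i$ can be lowered. For equal weights
the lower bound is attained at every $\epsilon\ge1/(l+1)$. For unequal weights
we show attainment only at low levels $\rho$, so a level-dependent constant
could do better. By (b), a correction of order $\|w\|^2$ is still needed at some
level above one half, even for i.i.d.\ scores. By (c), it is not enough for the
tasks to match the target on average.

\newpar{Predictive efficiency}
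By Proposition~\ref{prop:const}(a), our set is always contained in that of
\citet{barber2023} and \citet{farinhas2024} with the same weights. If one task
has weight $l^{-1/2}$ and the others share the rest equally, their correction
has order $l^{-1/2}$ and ours has order $l^{-1}$. For a numerical example, take
one weight of $0.1$, one hundred weights of $0.009$, and $\epsilon=0.05$. Their
level is $1.045$, so they return all of $\mathcal Y$.
Proposition~\ref{prop:const}(b) gives $1-\kappa\le0.0224$, so our level is below
$0.972$ and our threshold is finite.

\newpar{Task validity}
The distance $d_i^+$ is at most the total variation distance in
Eq.~\eqref{eq:tv}. By Proposition~\ref{prop:const}(c), $\Delta^+$ therefore never
exceeds that bound. It can be far smaller. For i.i.d.\ tasks with distinct
sample sizes, all but at most one of the total variation distances equal one,
while $\Delta^+=0$.

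\newpar{Overcoverage}
For equal weights, $1-\kappa=1/(l+1)$. The upper bounds of \citet{lee2023} and
\citet{angelopoulos2024} have slack $2/(l+1)$.\footnote{Proposition 1 in the
arXiv version of \citet{angelopoulos2024} states that the factor $2$ is needed
for general monotone losses. Theorem~\ref{thm:main} shows that it is not needed
for losses $1-G_i$ with $G_i$ a distribution function.} Generalized HCP, when it
calibrates on no target observations, has slack $2/l$ and discards a random
task. Corollary~\ref{cor:sizes} keeps every task and needs no randomization.

\section{Conclusion}

For independent tasks, the validity of meta CP depends only on the marginal
distribution of each task's residuals. For both independent and exchangeable
tasks, unequal weights cost a correction of order $\sum_iw_i^2$, given by an
explicit constant. Two questions remain open: whether the deficit in
Proposition~\ref{prop:finite} can be removed, and what the best level-dependent
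constant is for unequal weights.

\begin{thebibliography}{99}

\bibitem[Angelopoulos et~al.(2024)]{angelopoulos2024}
A.~N. Angelopoulos, S.~Bates, A.~Fisch, L.~Lei, and T.~Schuster.
Conformal risk control. \emph{ICLR}, 2024. arXiv:2208.02814.

\bibitem[Bai and Ramdas(2026)]{bai2026}
T.~Bai and A.~Ramdas. A uniform improvement to conformal risk control via a
generalization of e-closure. arXiv:2610.35821, 2026.

\bibitem[Barber et~al.(2023)]{barber2023}
R.~F. Barber, E.~J. Cand\`es, A.~Ramdas, and R.~J. Tibshirani.
Conformal prediction beyond exchangeability. \emph{Annals of Statistics}, 2023.

\bibitem[Bhattacharyya and Barber(2024)]{bhattacharyya2024}
A.~Bhattacharyya and R.~F. Barber. Group-weighted conformal prediction.
arXiv:2401.17452, 2024.

\bibitem[Duchi et~al.(2025)]{duchi2025}
J.~C. Duchi, S.~Gupta, K.~Jiang, and P.~Sur. Predictive inference in
multi-environment scenarios. \emph{Statistical Science}, 2025.

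\bibitem[Dunn et~al.(2023)]{dunn2023}
R.~Dunn, L.~Wasserman, and A.~Ramdas. Distribution-free prediction sets for
two-layer hierarchical models. \emph{Journal of the American Statistical
Association}, 2023.

\bibitem[Farinhas et~al.(2024)]{farinhas2024}
A.~Farinhas, C.~Zerva, D.~Ulmer, and A.~F.~T. Martins. Non-exchangeable
conformal risk control. \emph{ICLR}, 2024. arXiv:2310.01262.

\bibitem[Feige(2006)]{feige2006}
U.~Feige. On sums of independent random variables with unbounded variance and
estimating the average degree in a graph. \emph{SIAM Journal on Computing},
2006.

\bibitem[Fisch et~al.(2021)]{fisch2021}
A.~Fisch, T.~Schuster, T.~Jaakkola, and R.~Barzilay. Few-shot conformal
prediction with auxiliary tasks. \emph{ICML}, 2021. arXiv:2102.08898.

\bibitem[Lee et~al.(2023)]{lee2023}
Y.~Lee, R.~F. Barber, and R.~Willett. Distribution-free inference with
hierarchical data. arXiv:2306.06342, 2023.

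\bibitem[Mallick et~al.(2026)]{mallick2026}
S.~Mallick, E.~Tchetgen Tchetgen, E.~Dobriban, and Y.~Lee. Generalized
hierarchical conformal prediction. arXiv:2608.15500, 2026.

\bibitem[Park et~al.(2022)]{park2022}
S.~Park, E.~Dobriban, I.~Lee, and O.~Bastani. PAC prediction sets for
meta-learning. \emph{NeurIPS}, 2022.

\bibitem[Tibshirani et~al.(2019)]{tibshirani2019}
R.~J. Tibshirani, R.~F. Barber, E.~J. Cand\`es, and A.~Ramdas. Conformal
prediction under covariate shift. \emph{NeurIPS}, 2019.

\bibitem[Vlassis and Thomas(2026)]{vlassis2026}
N.~Vlassis and P.~S. Thomas. An exact distribution-free test for means of
nonnegative random variables. Preprint, 2026.

\end{thebibliography}

\appendix
\section{Proofs}
\label{app:proofs}

We use the following fact throughout. Suppose that the $G_i$ are nondecreasing
and right-continuous on $\Rbar$, and that $\sum_iw_iG_i(\infty)\ge\rho$. Then
the infimum in Eq.~\eqref{eq:threshold} is attained, and for all
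$\lambda\in\Rbar$,
\begin{equation}
\label{eq:dual}
\Lambda_\rho\le\lambda\iff\sum_iw_iG_i(\lambda)\ge\rho.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:cube}}

\begin{proof}
Let $\tau_i(u_{-i})=\min_{j\ne i}u_j/w_j$, which is $\infty$ if $l=1$. Up to a
null set, $I(u)=i$ if and only if $u_i<w_i\tau_i(u_{-i})$. By the second
hypothesis and Tonelli's theorem,
\begin{align*}
\EE\big[\one\{I(U)=i\}\,(C(U)+d_i)\big]
&\ge\int\!\!\int_0^1\!\!\int_0^1
\one\{u_i<w_i\tau_i(u_{-i}),\ u_i<v\}\,x_i(v,u_{-i})\,du_i\,dv\,du_{-i}\\
&=\int\!\!\int_0^1\min\{v,\,w_i\tau_i(u_{-i})\}\,x_i(v,u_{-i})\,dv\,du_{-i}\\
&=\EE\big[w_i\,\tau(U)\,x_i(U)\big].
\end{align*}
The last step uses $\min\{v,w_i\tau_i(u_{-i})\}=w_i\,\tau(v,u_{-i})$. Summing
over $i$ gives
\[
\EE\,C(U)+\sum_i\pi_id_i\ge\EE\Big[\tau(U)\sum_iw_ix_i(U)\Big]
\ge\rho\,\EE\,\tau(U)=\kappa\rho.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:const}}

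\begin{proof}
Write $b=\wmax$.

(a) For $0<s<1/b$, Bernoulli's inequality gives $1-w_js\ge(1-bs)^{w_j/b}$,
strictly if $w_j<b$. Hence
$\kappa\ge\int_0^{1/b}(1-bs)^{1/b}\,ds=1/(1+b)$, with equality only if every
$w_j=b$.

(b) and (c) On $[0,1/b]$, let $p_i(s)=\prod_{j\ne i}(1-w_js)$. Then
$0\le p_i(s)\le e^{-(1-b)s}$. The variable $U_i/w_i$ has density $w_i$ on
$(0,1/w_i)$, and $\tau\le1/b$. Therefore $\pi_i=w_i\int_0^{1/b}p_i(s)\,ds$, and
\[
0\le\pi_i-\kappa w_i=w_i^2\int_0^{1/b}s\,p_i(s)\,ds
\le w_i^2\int_0^{1/b}s\,e^{-(1-b)s}\,ds.
\]
The last integral is at most $(1-b)^{-2}$. It is also at most $e$, because
$e^{bs}\le e$ on the range of integration. This proves the first claim in (c),
and summing over $i$ proves the upper bound in (b).

Next, put $c=(1-b)/b$. For $c>0$, the inequality
$\int_0^1e^{-cy}\,dy\le2/(2+c)$ is equivalent to $\tanh(c/2)\le c/2$. For $c=0$
it is an equality. Thus
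\[
\pi_i\le\frac{w_i}b\int_0^1e^{-cy}\,dy\le\frac{2w_i}{b(2+c)}=\frac{2w_i}{1+b}.
\]

Finally, we use Lemma~\ref{lem:cal} and Proposition~\ref{prop:sharp}(b), whose
proofs do not depend on the present result. They give
$\kappa\rho\le\rho-\frac13\|w\|^2$ for some $\rho\in(0,1)$. Hence
$1-\kappa\ge\frac13\|w\|^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cal} for independent tasks}
\label{app:indep}

We prove a slightly more general statement. Let $G_1,\ldots,G_l$ be
independent random functions on $\Rbar$ that are nonnegative, uniformly
bounded, nondecreasing and right-continuous. Let $\rho\in\RR$ satisfy
$\sum_iw_iG_i(\infty)\ge\rho$ almost surely. Let $h$ be bounded and measurable,
with $\EE\,G_i(\lambda)\le h(\lambda)+d_i$ for all $i$ and all
$\lambda\in\Rbar$. Then
\begin{equation}
\label{eq:general}
\EE\,h(\Lambda_\rho)\ge\kappa\rho-\sum_i\pi_id_i.
\end{equation}
In model (I), independence gives
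$\PP(R\le\Lambda_\rho)=\EE\,H_0(\Lambda_\rho)$. The lemma is therefore the case
$h=H_0$ and $d_i=d_i^+$.

\begin{proof}
\emph{(1) Quantile coupling.} For $\lambda\in\Rbar$ and $v\in(0,1)$, define
\[
g_i(\lambda,v)=\sup\{x\ge0:\PP(G_i(\lambda)<x)\le v\}.
\]
The map $x\mapsto\PP(G_i(\lambda)<x)$ is nondecreasing and left-continuous. So,
for $x\ge0$,
\begin{equation}
\label{eq:quantile}
g_i(\lambda,v)\ge x\iff\PP(G_i(\lambda)<x)\le v.
\end{equation}
It follows that $g_i$ is jointly measurable and nondecreasing in both
arguments, and that $g_i(\lambda,U_i)$ has the law of $G_i(\lambda)$.

The function $g_i$ is also right-continuous in $\lambda$. To see this, let
$\lambda_n\downarrow\lambda$ and $x=\lim_ng_i(\lambda_n,v)$. By
Eq.~\eqref{eq:quantile}, each event $\{G_i(\lambda_n)<x\}$ has probability at
most $v$. These events increase to $\{G_i(\lambda)<x\}$, so
$g_i(\lambda,v)\ge x$.

\emph{(2) The threshold keeps its law.} By independence, for each fixed
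$\lambda$ the sums $\sum_iw_ig_i(\lambda,U_i)$ and $\sum_iw_iG_i(\lambda)$ have
the same law. In particular, $\sum_iw_ig_i(\infty,u_i)\ge\rho$ for almost every
$u$. By monotonicity this holds for every $u\in(0,1)^l$. We can therefore
define
\[
L(u)=\min\Big\{\lambda\in\Rbar:\sum_iw_ig_i(\lambda,u_i)\ge\rho\Big\}.
\]
By Eq.~\eqref{eq:dual}, $L$ is measurable and
$\PP(L(U)\le\lambda)=\PP(\Lambda_\rho\le\lambda)$ for all $\lambda$. Thus
$L(U)$ has the law of $\Lambda_\rho$. Moreover, $L$ is nonincreasing in each
coordinate.

\emph{(3) Averaging.} Let $x_i(u)=g_i(L(u),u_i)$ and $C(u)=h(L(u))$. Then
$\sum_iw_ix_i(u)\ge\rho$. For $v\ge u_i$ we have $L(u)\ge L(v,u_{-i})$. Since
$g_i\ge0$,
\[
C(u)+d_i\ge\int_0^1g_i(L(u),v)\,dv
\ge\int_{u_i}^1g_i\big(L(v,u_{-i}),v\big)\,dv
=\int_{u_i}^1x_i(v,u_{-i})\,dv.
\]
Lemma~\ref{lem:cube} now gives Eq.~\eqref{eq:general}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cal} for exchangeable tasks}

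\begin{proof}
Let $f=(f_0,\ldots,f_l)$ be deterministic distribution functions. For a
permutation $\sigma$ of $\{0,\ldots,l\}$, let $\Lambda^\sigma(f)$ be the
threshold in Eq.~\eqref{eq:threshold} with $f_{\sigma(i)}$ in place of $G_i$.
Define
\[
A(f)=\frac1{(l+1)!}\sum_\sigma f_{\sigma(0)}\big(\Lambda^\sigma(f)\big).
\]
In model (E), we have
$\PP(R\le\Lambda_\rho)=\EE\,G_0(\Lambda_\rho)=\EE\,A(G_0,\ldots,G_l)$. It is
therefore enough to show that $A(f)\ge\kappa\rho$ for every $f$.

\emph{(1) Smoothing.} Let $\bar f$ be the average of the $f_a$, and let $q$ be
its quantile function. Let $\phi_a\le l+1$ be the density of $df_a$ with
respect to $d\bar f$. Then
\[
y_a(s)=\int_0^s\phi_a(q(t))\,dt
\]
is a Lipschitz distribution function on $[0,1]$. The map $q$ sends Lebesgue
measure to $d\bar f$, and $q(t)\le\lambda$ if and only if
$t\le\bar f(\lambda)$. Hence $y_a(\bar f(\lambda))=f_a(\lambda)$ for all
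$\lambda\in\Rbar$. It follows that
$\Lambda^\sigma(y)\le\bar f(\Lambda^\sigma(f))$ for every $\sigma$, and so
$A(y)\le A(f)$.

\emph{(2) Sorting.} By Eq.~\eqref{eq:dual} and absolute continuity,
\[
A(y)=\int_0^1\frac1{(l+1)!}\sum_\sigma y'_{\sigma(0)}(s)\,
\one\Big\{\sum_{i=1}^lw_iy_{\sigma(i)}(s)<\rho\Big\}\,ds.
\]
The integrand depends only on the multiset of pairs $(y_a(s),y_a'(s))$. Let
$z_1(s)\ge\cdots\ge z_{l+1}(s)$ be the values $y_a(s)$ in decreasing order. The
$z_a$ are again Lipschitz distribution functions on $[0,1]$.

For almost every $s$, all the $y_a$ and $z_a$ are differentiable. At such an
$s$, order the pairs $(y_a(s),y_a'(s))$ lexicographically. For small
$\delta>0$, the linearizations $y_a(s)+\delta y_a'(s)$ are in that same order.
They differ from $y_a(s+\delta)$ by $o(\delta)$, and sorting is $1$-Lipschitz
in the maximum norm. Hence the pairs $(z_a(s),z_a'(s))$ form the same multiset,
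and $A(z)=A(y)$.

\emph{(3) Averaging.} We rank numbers in decreasing order, so that the largest
has rank one. Ties form a null set and are ignored.

Given $(v,u)\in(0,1)\times(0,1)^l$, rank all $l+1$ coordinates. Assign to the
target the curve $z_a$ whose index is the rank of $v$. Assign to calibration
position $j$ the curve whose index is the rank of $u_j$. Let $\Lambda(v,u)$ be
the resulting threshold, and let $c(v,u)$ be the target's curve evaluated
there. Uniform $(v,u)$ gives a uniform assignment. Therefore
\[
A(z)=\EE\,C(U),\qquad\text{where}\quad C(u)=\int_0^1c(v,u)\,dv.
\]

Given $u$ alone, let $a_j(u)\in\{1,\ldots,l\}$ be the rank of $u_j$ among
$u_1,\ldots,u_l$. Define
\[
L(u)=\min\Big\{s:\sum_jw_jz_{a_j(u)}(s)\ge\rho\Big\},\qquad
x_j(u)=z_{a_j(u)}(L(u)).
\]
Then $\sum_jw_jx_j(u)\ge\rho$.

Now fix $i$ and $v>u_i$, and put $u'=(v,u_{-i})$. The coordinates of $u'$ are
those of $(v,u)$ with $u_i$ deleted. This deletion does not increase the rank
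of any $u_j$ with $j\ne i$. It leaves the rank of $v$ unchanged, and that rank
is smaller than the former rank of $u_i$.

Thus every calibration position holds a pointwise larger or equal curve under
$u'$ than under $(v,u)$. This gives $L(u')\le\Lambda(v,u)$. Moreover, the curve
of position $i$ under $u'$ is the target's curve under $(v,u)$. Hence
$c(v,u)\ge x_i(v,u_{-i})$. Since $c\ge0$,
\[
C(u)\ge\int_{u_i}^1x_i(v,u_{-i})\,dv.
\]
Lemma~\ref{lem:cube} with all $d_i=0$ gives $A(z)\ge\kappa\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $\rho=(1-\epsilon)/\kappa$. If $\rho>1$, then $\Lambda=\infty$ and the
coverage is one. Otherwise the lower bound is Lemma~\ref{lem:cal}.

If $\rho\ge1$, the upper bound is at least one, so assume $\rho<1$. We negate
all residuals, setting $\widetilde R=-R$ and
$\widetilde G_i(\lambda)=1-G_i((-\lambda)-)$. This preserves both models. In
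model (I), taking left limits shows that $\widetilde d_i^{\,+}\le d_i^-$. Let
$\widetilde\Lambda$ be the threshold of the new curves at level $1-\rho$.

For any real $\lambda<\Lambda$, we have $\sum_iw_iG_i(\lambda-)<\rho$. Then
$\sum_iw_i\widetilde G_i(-\lambda)>1-\rho$, and so
$\widetilde\Lambda\le-\lambda$. Therefore $\Lambda\le-\widetilde\Lambda$. By
Lemma~\ref{lem:cal},
\[
\PP(R\ge\Lambda)\ge\PP(\widetilde R\le\widetilde\Lambda)
\ge\kappa(1-\rho)-\Delta^-.
\]
Thus $\PP(R<\Lambda)\le1-\epsilon+(1-\kappa)+\Delta^-$. When
$\PP(R=\Lambda)=0$, the left side is the coverage.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sizes}}

\begin{proof}
For i.i.d.\ tasks, model (I) holds. Exchangeability within tasks implies that
every $R_{i,j}$ has the law of $R$. Hence $H_i=H_0$ for finite $m_i$. The tower
property gives the same identity for $m_i=\infty$. So $\Delta^\pm=0$, and
Theorem~\ref{thm:main} applies.

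For an infinite exchangeable sequence, on a standard Borel space, de Finetti's
theorem makes the tasks i.i.d.\ given their directing measure. This measure is
determined by the sequence with any one task removed, so conditioning on it
preserves exchangeability within each task. Apply the i.i.d.\ case
conditionally and take expectations.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:risk}}

\begin{proof}
If $\sum_i(\pi_i-\kappa w_i)B_i>\alpha$, then $\hat\lambda=\infty$ and
$\mathcal R(\hat\lambda)=0$. Otherwise set $G_i=B_i-\ell_i$ and
$\rho=(\sum_i\pi_iB_i-\alpha)/\kappa$. Then $\sum_iw_iG_i(\infty)\ge\rho$ and
$\hat\lambda=\Lambda_\rho$. Applying Eq.~\eqref{eq:general} with
$h=-\mathcal R$ and $d_i=B_i$ gives
\[
-\EE\,\mathcal R(\hat\lambda)\ge\kappa\rho-\sum_i\pi_iB_i=-\alpha.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:finite}}

\begin{proof}
We combine the swap of \citet{bhattacharyya2024} with the augmented threshold
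of \citet{angelopoulos2024}. Let $r=(l+1)(1-\epsilon)$. We may assume $r\le l$,
since otherwise $\Lambda=\infty$.

Extend each task, including the target, to an infinite sequence of
conditionally i.i.d.\ residuals. The extended tasks are exchangeable. Let $G_0$
be the target's residual distribution function. Let $G_i'$ be the empirical
distribution function of its first $m_i$ residuals, with $G_i'=G_0$ if
$m_i=\infty$. For every $i$, the coverage is
$c=\EE\,G_0(\Lambda)=\EE\,G_i'(\Lambda)$.

Swapping tasks $0$ and $i$ gives $c=\EE\,G_i(\Lambda^{(i)})$, where
$\Lambda^{(i)}$ is computed with $G_i'$ in place of $G_i$. Define
\[
G^*=\max_iG_i',\qquad
\Lambda^*=\min\Big\{\lambda:\sum_{i=1}^lG_i(\lambda)+G^*(\lambda)\ge r\Big\}.
\]
Then $\Lambda^*\le\Lambda$, and $\Lambda^*\le\Lambda^{(i)}$ for all $i$.
Therefore
\begin{equation}
\label{eq:swap}
lc\ge\EE\sum_{i=1}^lG_i(\Lambda^*)\ge r-\EE\,G^*(\Lambda^*)
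\ge r-\EE\,G^*(\Lambda).
\end{equation}
Since $G^*\le1$, this gives $c\ge(r-1)/l=1-\epsilon-\epsilon/l$.

For the other bound, condition on $\Lambda$ and $G_0$, and let
$p=G_0(\Lambda)$. Each $G_i'(\Lambda)$ is either $p$ or a running mean of at
least $m$ terms from a single i.i.d.\ Bernoulli$(p)$ sequence. Running means
form a reverse martingale. By Doob's $L^2$ inequality, their largest deviation
from $p$ has expectation at most $2\sqrt{p(1-p)/m}\le m^{-1/2}$. Hence
$\EE\,G^*(\Lambda)\le c+m^{-1/2}$, and Eq.~\eqref{eq:swap} gives
$(l+1)c\ge r-m^{-1/2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
(a) Let $R$ be uniform on $[0,1]$ and independent of $U$. Put $a_i=\rho/w_i$ in
the first case, and $a_i=\rho$ in the case of equal weights. In both cases
$a_i\le1$. For $0\le\delta_i\le a_i$, let $G_i$ place mass $a_i$ at
$a_iU_i-\delta_i$ and the remaining mass at $1$. For $\lambda<1$ we have
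$H_i(\lambda)=\min\{(\lambda+\delta_i)_+,a_i\}$, so $d_i^+=\delta_i$.

The threshold is $\Lambda_\rho=\min_i(a_iU_i-\delta_i)$ in the first case and
$\Lambda_\rho=\max_i(a_iU_i-\delta_i)$ in the second. The coverage is
$\EE(\Lambda_\rho)_+$. Let $J$ be the index that attains the extremum when all
$\delta_i=0$. In both cases $\PP(J=i)=\pi_i$ and $\EE[a_JU_J]=\kappa\rho$. This
proves the first claim.

Let $\delta=\max_i\delta_i$. Both $(\Lambda_\rho)_+$ and $a_JU_J-\delta_J$ lie
in $[a_JU_J-\delta,\,a_JU_J]$. They are equal when the points $a_iU_i$ are more
than $\delta$ from each other and from zero. That event has probability tending
to one as $\delta\to0$. The two expectations therefore differ by $o(\delta)$,
which proves the second claim.

(b) Let $S(\lambda)=\sum_iw_i\one\{U_i\le\lambda\}$. For $\rho\in(0,1)$, we have
$\Lambda_\rho=\int_0^1\one\{S(\lambda)<\rho\}\,d\lambda$, and the coverage is
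$c(\rho)=\EE\,\Lambda_\rho$. The variable $S(\lambda)$ has mean $\lambda$ and
variance $\lambda(1-\lambda)\|w\|^2$. By Fubini's theorem,
\[
\int_0^1(2\rho-1)\,c(\rho)\,d\rho
=\int_0^1\EE\big[S(\lambda)(1-S(\lambda))\big]\,d\lambda
=\frac{1-\|w\|^2}6.
\]
Also $\int_0^1(2\rho-1)\rho\,d\rho=\frac16$. Replacing each $U_i$ by $1-U_i$
shows that $c(1-\rho)=1-c(\rho)$, except at the finitely many $\rho$ that are
sums of weights. Hence
\[
\int_{1/2}^1(2\rho-1)\big(\rho-c(\rho)\big)\,d\rho=\frac{\|w\|^2}{12}.
\]
Since $\int_{1/2}^1(2\rho-1)\,d\rho=\frac14$, some $\rho\in(\frac12,1)$
satisfies $\rho-c(\rho)\ge\frac13\|w\|^2$.

(c) Let $r=(l+1)(1-\epsilon)$. Give each task one independent residual, uniform
on $[0,1]$ for the first $r$ tasks and uniform on $[1,2]$ for the others. Let
$H_0=\frac1l\sum_iH_i$. Then $\Lambda$ is the largest of the first $r$
residuals, and the coverage is $\frac rl\cdot\frac r{r+1}$. Because $r<l$, this
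is less than $\frac r{l+1}=1-\epsilon$.
\end{proof}

\end{document}
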